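# Reinforcement Learning with Multinomial Logit Transitions and Unknown Reachable States

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multinomial logit (MNL) mixture MDP, the next state is drawn from a softmax over a set of *reachable states*. This set is the support of the unknown transition kernel, yet existing algorithms take it as input. We determine the price of not knowing it. Let there be $S$ states, $A$ actions, $K$ episodes of length $H$, features of dimension $d$, and at most $U\ge2$ reachable states per transition. For $d^2\le SA\sqrt U$ and every $K$, we show that the minimax regret is

$$\widetilde\Theta\Big(\min\big\{HK,\ \sqrt{H^3SAK},\ \sqrt{dH^3K}+H^2SA\sqrt U\big\}\Big).$$

The price is therefore additive, and it grows only as $\sqrt U$, although each transition has up to $U$ successors to discover. Our upper bound does not involve the curvature constant $\kappa$, and it depends on the parameter norm only through logarithms. It rests on an exact conversion of MNL observations into a linear regression, and on an estimator that tracks a monotone sequence of adaptively chosen value functions from one stream of samples.

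## 1 Introduction

MNL function approximation models a transition by applying a softmax to linear scores. It was introduced to reinforcement learning (RL) by Hwang and Oh [2023]. Li et al. [2024] moved the inverse curvature $\kappa^{-1}$ into a lower-order term of the regret. They also showed that $U^2\le\kappa^{-1}\le U^2e^{4B}$, where $B$ bounds the parameter norm and $U$ is the largest number of reachable states. More recently, Boudart et al. [2026] obtained a variance-aware leading term.

All three works define the reachable states of a state–action pair as those that the true kernel gives positive probability. Their likelihoods and Bellman backups sum over exactly these states, so the learner must be handed the transition graph. It cannot substitute a superset, because a softmax gives positive probability to every state it is offered. In a navigation task, this amounts to knowing every wall in advance.

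If the graph is withheld, the best applicable guarantee we know of is the tabular rate $\sqrt{H^3SAK}$ [Zhang et al., 2024], which ignores the features. Learning the graph first is costly. It has up to $HSAU$ edges, and finding one edge can take about $Ue^{2B}$ visits. This leads us to ask:

> *What is the minimax regret of an MNL mixture MDP whose reachable states are unknown?*

**Table 1.** Regret bounds, with logarithmic factors omitted. Here $\bar\sigma\le1/2$ is a normalized standard deviation of the optimal value. The first three rows allow arbitrary initial states, and the last three use i.i.d. initial states.

| Reference | Reachable sets | Regret |
|---|---|---|
| Hwang and Oh [2023] | known | $\kappa^{-1}dH^2\sqrt K$ |
| Li et al. [2024] | known | $dH^2\sqrt K+\kappa^{-1}d^2H^2$ |
| Boudart et al. [2026] | known | $BdH^2\bar\sigma\sqrt K$ plus terms polynomial in $\kappa^{-1}$ |
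| Zhang et al. [2024], tabular | unknown | $\min\{HK,\sqrt{H^3SAK}\}$ |
| Core-MNL (Theorem 1) | unknown | $\sqrt{dH^3K}+H^2SA\sqrt U+d^2H^2$ |
| Lower bound (Corollary 1) | unknown | $\min\{HK,\sqrt{H^3SAK},\sqrt{dH^3K}+H^2SA\sqrt U\}$ |

We answer this question up to logarithmic factors. Our contributions are the following.

- We give an algorithm, Core-MNL, with expected regret $\widetilde O(\sqrt{dH^3K}+H^2SA\sqrt U+d^2H^2)$. It knows nothing about the reachable sets, including their sizes. Its leading term improves on the tabular rate by a factor $\sqrt{SA/d}$, and no term contains $\kappa^{-1}$ or a power of $B$.
- We prove a matching lower bound whenever $d^2\le SA\sqrt U$. The term $H^2SA\sqrt U$ is necessary even if every transition is known to be uniform on its reachable set.
- We develop two estimation tools. An artificial Poisson clock gives a closed-form estimator whose error at each transition has no extra factor $\sqrt d$. A multiscale tracker bounds the value of rarely seen successors, which lowers the cost per transition from $U$ to $\sqrt U$.

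**Organization.** Section 2 discusses earlier work and Section 3 states the problem. Section 4 builds the estimators, Section 5 gives the algorithm, and Section 6 gives the lower bound. Section 7 concludes. All proofs are in the appendices.

**Notations.** We write $[t]_{[a,b]}$ for $t$ clipped to $[a,b]$, and set $t_+=\max(t,0)$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. For a distribution $p$, $pf$ is the mean of $f$. We set $\operatorname{osc}_Gf=\max_Gf-\min_Gf$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(SAHKdB)$.

## 2 Related Work

**RL with MNL Function Approximation.** Besides the works above, Cho et al. [2024] studied randomized exploration. Park et al. [2024] studied infinite horizons and proved an episodic lower bound of $\Omega(dH^{3/2}\sqrt K)$. Both also use the reachable sets. Restricting the parameter to a region where the logits are known up to a constant is an idea from logistic bandits [Faury et al., 2022; Lee and Oh, 2025]. We obtain such a region from transition counts. Gaining a factor $\sqrt d$ by making the design independent of the noise goes back to Auer [2002]; see Jun et al. [2021] for the logistic case.

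**Tabular RL and Transition Supports.** The tabular minimax rate is known for all $K$ [Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024]. Bourel et al. [2020] adapt to unknown supports without a parametric model. Zhou et al. [2026] separate frequently and rarely observed successors in horizon-free tabular RL. Reboul et al. [2026] study linear MDPs with a mask on state–action pairs, whereas our unknown sets consist of next states and enter the softmax normalizer.

**Estimation Techniques.** Fitting a logit model on a subset of the alternatives is due to McFadden [1978]. The link between logit choice, exponential races and Gumbel noise is classical [Yellott, 1977], as is estimating unseen mass from small counts [Good, 1953]. Our tracker estimates differences of monotone value functions, as variance-reduced value iteration does with a simulator [Sidford et al., 2018; Jin et al., 2024]. Choosing exploration from the previous epoch's estimated gaps follows work on contextual bandits [Simchi-Levi and Xu, 2022].

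## 3 Problem Setup

**Episodic MDPs.** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. A *triple* is $x=(h,s,a)\in[H]\times\mathcal S\times\mathcal A$. It has a known reward $r(x)\in[0,1]$ and a next-state law $P_x$. We write $\operatorname{Var}_x$ for variance under $P_x$. We fix an optimal deterministic policy $\pi^*$, with values $V_h^*$. All value functions vanish at stage $H+1$.

**MNL Mixture MDPs.** Known features $\phi_x(y)=\phi(y\mid s,a)\in\mathbb R^d$ have norm at most one. For a nonempty $G\subseteq\mathcal S$, let

$$p^\theta_{x,G}(y)=\frac{\exp(\phi_x(y)^\top\theta)}{\sum_{y'\in G}\exp(\phi_x(y')^\top\theta)},\qquad y\in G.$$

**Definition 1 (Unknown reachable states).** Let $\Theta=\{\theta:\|\theta\|_2\le B\}$ for a known $B\ge1$. We assume $P_x=p^{\theta_h^*}_{x,\mathcal S_x}$, where both the vectors $\theta_h^*\in\Theta$ and the sets $\mathcal S_x\subseteq\mathcal S$ are unknown. We write $U_x=|\mathcal S_x|\le U\le S$ and $\Gamma=\sum_x\sqrt{U_x}\le HSA\sqrt U$.

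**Learning Protocol.** In episode $k$ the learner picks a policy $\pi_k$ and runs it from a state $s_{k,1}$, drawn independently from an unknown law $\nu$. It observes the trajectory $x_{k,1},\dots,x_{k,H},s_{k,H+1}$. Our policies carry one bit of memory within an episode. The number of episodes $K$ is known, and

$$\operatorname{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

## 4 Estimation without the Reachable Sets

If every state in $G$ has been observed after $x$, then $G\subseteq\mathcal S_x$. Conditioning on $G$ then removes the unknown normalizer:

$$P_xf=P_x(G)\,p^{\theta_h^*}_{x,G}f+P_x(f\mathbf 1_{G^c}).\tag{1}$$

After $j$ visits, the states seen only a few times have total mass $\widetilde O(U/j)$. Giving them the largest possible value would cost $\widetilde O(HU)$ over all visits. Estimating their contribution should instead give an error of about $H\sqrt U/j$, which sums to $\widetilde O(H\sqrt U)$. This section achieves the latter cost even when $f$ depends on the data.

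The algorithm runs in epochs. An epoch of size $n\le K$ has an *exploration phase* of $n$ episodes, followed by a *replay phase* that runs each of those $n$ policies 20 more times. Counts and episode indices below refer to one epoch. Set

$$L=\lceil10\log(10SAHKdB)\rceil,\qquad T=100L^2.$$

If a $[0,1]$-valued function $g$ has average $\bar g$ over $j$ samples, define

$$\operatorname{lcb}(g)=\big(\sqrt{\bar g}-\sqrt{L/j}\big)_+^2,\qquad \operatorname{ucb}(g)=\big(\sqrt{\bar g}+\sqrt{L/j}\big)^2.$$

Each epoch has a *good event*, specified in Appendix A. Its probability, given the earlier epochs, is at least $1-1/(HK)$.

### 4.1 Cores

We take a *snapshot* $\sigma$ of $x$ whenever its number of exploration visits reaches $n_\sigma\in\{0,T,2T,4T,\dots\}$. The latest snapshot is called *active*, and it stays active for $\bar n_\sigma=\max(n_\sigma,T)$ visits.

Let $N_\sigma(y)$ count the occurrences of $y$ among the first $n_\sigma$ successors of $x$. The *core* is $G_\sigma=\{y:N_\sigma(y)\ge T\}$. On the core, put $q_\sigma=N_\sigma/n_\sigma$ and $p_\sigma^\theta=p^\theta_{x,G_\sigma}$. Let $\tilde\phi_\sigma$ be $\phi_x$ minus its $N_\sigma$-weighted average over the core. Define

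$$I_\sigma=\sum_{y\in G_\sigma}q_\sigma(y)\tilde\phi_\sigma(y)\tilde\phi_\sigma(y)^\top,\qquad v_\sigma(f)=\min_{t\in\mathbb R}\sum_{y\in G_\sigma}q_\sigma(y)(f(y)-t)^2,$$

$$\mu_\sigma=T+\sum_{y\notin G_\sigma}N_\sigma(y)\le2TU_x,\qquad \epsilon_\sigma=\sqrt{T\mu_\sigma}/\bar n_\sigma.$$

For an empty core, $I_\sigma$, $v_\sigma(f)$ and $p^\theta_\sigma f$ are zero.

**Lemma 1.** On the good event, every snapshot satisfies $\frac12\le q_\sigma/P_x\le2$ on $G_\sigma$, and $\bar n_\sigma P_x(G_\sigma^c)\le4\mu_\sigma$. In particular, $v_\sigma(f)\le2\operatorname{Var}_xf$ for all $f$.

### 4.2 Parameter Estimation

Let $\sigma_{k,h}$ be the active snapshot of $x_{k,h}$ at the start of exploration episode $k$. For a snapshot $\sigma$ at stage $h$, set

$$\Lambda_{k,h}=B^{-2}I_d+\sum_{i<k}I_{\sigma_{i,h}},\qquad w_k(\sigma)=\min\{1,\operatorname{tr}(I_\sigma\Lambda_{k,h}^{-1})\}.$$

**Estimation during exploration.** Let $\ell_{i,h}(\theta)=-\log p^\theta_{\sigma_{i,h}}(s_{i,h+1})$ if $s_{i,h+1}$ lies in the core of $\sigma_{i,h}$, and let $\ell_{i,h}=0$ otherwise. The estimate $\hat\theta_{k,h}$ minimizes $\sum_{i<k}\ell_{i,h}$ over $\theta\in\Theta$, subject to

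$$\operatorname{osc}_{G_\sigma}(\phi_x^\top\theta-\log q_\sigma)\le2\tag{2}$$

for all nonempty stage-$h$ cores found so far. This is a convex program. If it is infeasible, we set $\hat\theta_{k,h}=0$.

**Estimation from the replay.** Give each triple $x$ its own clock. At each replay visit to $x$, advance the clock by an independent $\operatorname{Exp}(1)$ amount and mark the new time with the observed successor. The gaps $\omega$ between consecutive marks $y$, starting from time zero, are independent exponentials of rate $P_x(y)$. Hence

$$-\log\omega=\phi_x(y)^\top\theta_h^*+(\text{a constant depending on }x)+\eta,\tag{3}$$

where $\eta$ is a centered standard Gumbel variable. The reachable set affects only the intercept, and the law of the noise does not depend on the model.

For each $(x,y)$, split the gaps into consecutive blocks, giving $N_\sigma(y)$ gaps $\omega_{\sigma,y,i}$ to each snapshot whose core contains $y$. With sums over the stage-$h$ snapshots, the ridge estimator is

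$$\bar\Lambda_h=B^{-2}I_d+\sum_\sigma n_\sigma I_\sigma,\qquad \check\theta_h=-\bar\Lambda_h^{-1}\sum_\sigma\sum_{y\in G_\sigma}\sum_{i=1}^{N_\sigma(y)}\tilde\phi_\sigma(y)\log\omega_{\sigma,y,i}.\tag{4}$$

**Lemma 2.** There is an absolute constant $C_0$ such that the following hold on the good event, simultaneously for all $f$.

(a) For every stage-$h$ snapshot $\sigma$ of a triple $x$ taken before episode $k$,
$$P_x(G_\sigma)\big|p_\sigma^{\hat\theta_{k,h}}f-p_\sigma^{\theta_h^*}f\big|\le C_0\sqrt{dL\,w_k(\sigma)v_\sigma(f)}.$$

(b) The replay supplies all the gaps in (4). For every snapshot $\sigma$ of a triple $x$ at stage $h$, it visits $x$ at least $n_\sigma$ times, and
$$P_x(G_\sigma)\big|p_\sigma^{\check\theta_h}f-p_\sigma^{\theta_h^*}f\big|\le C_0L\sqrt{w_n(\sigma)v_\sigma(f)}.$$

### 4.3 Tracking the Remaining States

During exploration, the function $f$ in (1) depends on past successors of $x$, so its empirical mean may be biased. We handle this through monotonicity. Each decrease of $f$ is measured using only samples that arrived after it.

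Let $Y_1,Y_2,\dots$ be i.i.d. with law $P$. Let $g_1\ge g_2\ge\cdots$ be random $[0,1]$-valued functions such that $(g_1,\dots,g_i)$ is independent of $(Y_i,Y_{i+1},\dots)$ for each $i$. Put $g_i=g_1$ for $i<1$. The *tracker* is given by $t_0=1$ and

$$t_i=\operatorname{ucb}(g_1)-\sum_{j\in\{1,2,4,\dots\},\ j<i}\operatorname{lcb}(g_{i-2j+1}-g_{i-j+1}).\tag{5}$$

The first term uses $Y_1,\dots,Y_i$, and the term indexed by $j$ uses $Y_{i-j+1},\dots,Y_i$.

**Lemma 3.** Let $m\le K$. With probability at least $1-2m^2e^{-L}$, we have $t_i\ge Pg_i$ for all $i\le m$, and

$$\sum_{i=1}^m(t_{i-1}-Pg_i)\lesssim L^2\big(\sqrt{m\,Pg_1}+1\big).$$

## 5 Minimax Optimal Algorithm

Each epoch receives a table $\underline Q$ with entries in $[0,H]$. Put

$$\underline V_h(s)=\max_a\underline Q(h,s,a),\qquad c(x)=\underline V_h(s)-\underline Q(x).$$

We call the table *valid* if $\underline Q(x)\le r(x)+P_x\underline V_{h+1}$ for all $x$. Validity implies $\underline V\le V^*$. The exploration phase trades information against the estimated gaps $c$, and the replay produces the next table. Set

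$$\gamma=\min\big\{1/(8H),\ \sqrt{d/(HK)}\big\}.$$

### 5.1 Optimistic Value Function Construction

The exploration reward anticipates the error of the next table:

$$b_k(x)=\min_\sigma\big\{2C_0^2L^2w_k(\sigma)/\gamma+20H\epsilon_\sigma\big\}.\tag{6}$$

The minimum is over the snapshots of $x$ taken before episode $k$. Thus $b_k$ is nonincreasing in $k$.

Estimated gaps can add up to order $H^2$ along a trajectory, although an episode loses at most $H$. We therefore let the learner pay $H$ once and ignore the gaps afterwards. It holds a flag $z\in\{0,1\}$, equal to one at the start of each episode. With each action it chooses a new flag $z'\le z$ and pays

$$c(x,z,z')=z'c(x)+H(z-z').$$

We now define values $W_{k,h}(s,z)\in[0,8H]$, backward in $h$. Fix a triple $x$ and a flag $z$, and let $\sigma$ be the active snapshot of $x$. Let $k_1<\dots<k_i<k$ be the episodes in which $x$ was visited since $\sigma$ was taken, whatever the flag was then. From these $i$ successors, compute two numbers:

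- $\underline m=\operatorname{lcb}(\mathbf 1_{G_\sigma^c})$, with $\underline m=0$ if $i=0$;
- the tracker value $t_i$ for the functions $g_j=W_{k_j,h+1}(\cdot,z)\mathbf 1_{G_\sigma^c}/(8H)$.

With $f=W_{k,h+1}(\cdot,z)$ and $F_0=+\infty$, set

$$u_k(x,z)=\Big[(1-\underline m)\,p_\sigma^{\hat\theta_{k,h}}f+8Ht_i+C_0\sqrt{dL\,w_k(\sigma)v_\sigma(f)}\Big]_{[0,8H]},$$

$$F_k(x,z)=\min\{F_{k-1}(x,z),\ 8b_k(x)+u_k(x,z)\},$$

$$W_{k,h}(s,z)=\min\Big\{8H,\ \max_{a,\ z'\le z}\big(F_k(x,z')-c(x,z,z')\big)\Big\}.\tag{7}$$

The policy $\pi_k$ chooses a maximizer in (7). A choice of zero cost always exists, so $W_k\ge0$. The running minimum makes $W_k$ nonincreasing in $k$, as the tracker requires.

Let $z_{k,h}$ be the flag on entering stage $h$, and write $f_{k,h}=W_{k,h+1}(\cdot,z_{k,h+1})$.

**Lemma 4.** On the good event, $u_k(x,z)\ge P_xW_{k,h+1}(\cdot,z)$ for all $k,x,z$, and

$$\sum_{k,h}\big(u_k(x_{k,h},z_{k,h+1})-P_{x_{k,h}}f_{k,h}\big)\lesssim L^4H\Gamma+dL\sqrt{H\sum_{k,h}\operatorname{Var}_{x_{k,h}}f_{k,h}}.$$

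### 5.2 Pessimistic Value Function Construction

After the replay we compute $\underline Q'(x)=r(x)+l(x)$ and $\underline V'_h(s)=\max_a\underline Q'(h,s,a)$, backward in $h$. Let $\sigma$ attain the minimum in $b_n(x)$, and put $f=\underline V'_{h+1}$. If $n_\sigma=0$, set $l(x)=0$. Otherwise, use the first $n_\sigma$ replay successors of $x$ to compute

$$l(x)=\Big[\big(1-\operatorname{ucb}(\mathbf 1_{G_\sigma^c})\big)p_\sigma^{\check\theta_h}f+H\operatorname{lcb}\big(f\mathbf 1_{G_\sigma^c}/H\big)-C_0L\sqrt{w_n(\sigma)v_\sigma(f)}\Big]_{[0,H-h]}.\tag{8}$$

If the replay lacks any required sample, set $l\equiv0$.

**Lemma 5.** On the good event, for all $x$,

$$0\le P_x\underline V'_{h+1}-l(x)\le b_n(x)+\gamma\operatorname{Var}_x\underline V'_{h+1}.$$

In particular, $\underline Q'$ is valid.

### 5.3 Regret Guarantee

**Algorithm 1 (Core-MNL).** Initialize $\underline Q=r$. For $n=1,2,4,\dots$, until $K$ episodes have been played:

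1. Reset the counts, snapshots and trackers, and compute $c$ from $\underline Q$.
2. For $k=1,\dots,n$, compute $\hat\theta_{k,h}$ and (7), run $\pi_k$, and update the snapshots.
3. Run each of $\pi_1,\dots,\pi_n$ another 20 times.
4. Compute (4) and (8), and replace $\underline Q$ by $\underline Q'$.

**Theorem 1.** For every instance of Definition 1, Core-MNL satisfies

$$\mathbb E\operatorname{Reg}(K)\lesssim L^5\Big(\sqrt{dH^3K}+H\sum_x\sqrt{U_x}+d^2H^2\Big).$$

**Remark 1.** The bound needs no lower bound on the transition probabilities, and some reachable states may never be observed. It is consistent with the $\Omega(dH^{3/2}\sqrt K)$ bound of Park et al. [2024]. Their instance has a number of actions exponential in $d$, so $L\gtrsim d$ there.

## 6 Lower Bound

Let $\mathfrak R$ be the minimax expected regret over the instances of Definition 1 with given $S,A,H,K,d,B,U$. Throughout this section, $S\ge8$, $A\ge2$, $H\ge4$ and $U\ge2$.

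**Theorem 2.**

(a) Even among instances with $\phi\equiv0$, the minimax expected regret is $\gtrsim\min\{HK,\sqrt{H^3SAK},H^2SA\sqrt U\}$.

(b) If $d\le SA$ and $K\ge d^2H$, then $\mathfrak R\gtrsim\sqrt{dH^3K}$. This holds even if the reachable sets are known.

**Corollary 1 (Minimax regret).** If $d^2\le SA\sqrt U$, then for every $K\ge1$ and $B\ge1$,

$$\mathfrak R=\widetilde\Theta\Big(\min\big\{HK,\ \sqrt{H^3SAK},\ \sqrt{dH^3K}+H^2SA\sqrt U\big\}\Big).$$

**Remark 2.** Up to logarithms, the minimax regret passes through four regimes.

| Number of episodes | Minimax regret |
|---|---|
| $K\le HSA$ | $HK$ |
| $HSA\le K\le HSAU$ | $\sqrt{H^3SAK}$ |
| $HSAU\le K\le HS^2A^2U/d$ | $H^2SA\sqrt U$ |
| $K\ge HS^2A^2U/d$ | $\sqrt{dH^3K}$ |

In the worst case, the MNL structure gives no advantage over tabular learning until $K$ reaches the number of edges $HSAU$. The regret then stays flat while $K$ grows by a factor $SA/d$. Theorem 2(a) also shows that earlier bounds could not be independent of $S$ without prior knowledge of the graph.

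## 7 Conclusion and Future Work

We determined the minimax regret of MNL mixture MDPs with unknown reachable states, up to logarithms, for $d^2\le SA\sqrt U$. The unknown graph contributes an additive $H^2SA\sqrt U$, and the parametric rate is retained with no dependence on $\kappa$.

Three questions remain. We do not know whether the term $d^2H^2$ is needed for larger $d$. The replay uses i.i.d. initial states, and the rate for adversarial ones is open. Finally, Core-MNL stores past data, and it would be useful to match the constant cost per episode of Li et al. [2024].

## A Omitted Proofs for Section 4

We condition on the earlier epochs. In each phase, give each triple $x$ an independent infinite stream of i.i.d. draws from $P_x$. A visit reveals the next entry of the stream.

The *good event* is the event that all concentration bounds invoked in Appendices A, B.1 and B.2 hold. Each fails with probability at most $2e^{-L}$. There are at most $(10SAHK)^3$ of them, counting each confidence bound in (5) separately. Hence the good event fails with probability at most $1/(HK)$. Lemmas 10 and 11, used throughout, are in Appendix D.

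### A.1 Proof of Lemma 1

The case $n_\sigma=0$ is immediate. Otherwise, apply Lemma 10 to the first $n_\sigma$ entries of the stream, for every singleton and for the deterministic set $R=\{y:n_\sigma P_x(y)\le4L\}$. For singletons this gives

$$\big|\sqrt{N_\sigma(y)}-\sqrt{n_\sigma P_x(y)}\big|\le\sqrt L.$$

On the core, $\sqrt L\le\sqrt{N_\sigma(y)}/10$. This proves the first claim, and hence the bound on $v_\sigma$.

For $y\in R$ we have $N_\sigma(y)\le9L<T$, so $R\subseteq G_\sigma^c$. Also $n_\sigma P_x(R)\le2\sum_{y\in R}N_\sigma(y)+2L$. For $y\notin R$ we have $n_\sigma P_x(y)\le4N_\sigma(y)$. Adding these bounds over $G_\sigma^c$ gives $n_\sigma P_x(G_\sigma^c)\le4\mu_\sigma$. ∎

### A.2 Proof of Lemma 2

Fix $h$ and write $\theta^*=\theta_h^*$. By Lemma 1, $P_x(G_\sigma)\operatorname{Var}_{p_\sigma^{\theta^*}}f\asymp v_\sigma(f)$. Moreover, $v_\sigma(\phi_x^\top\Delta)=\|\Delta\|_{I_\sigma}^2$ for every vector $\Delta$.

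Suppose that $\operatorname{osc}_{G_\sigma}\phi_x^\top(\theta-\theta^*)\le4$. Then Cauchy–Schwarz and Lemma 11 give

$$P_x(G_\sigma)\,|p_\sigma^\theta f-p_\sigma^{\theta^*}f|\lesssim\sqrt{v_\sigma(f)}\,\|\theta-\theta^*\|_{I_\sigma},\tag{9}$$

$$\mathsf h_\sigma(\theta):=P_x(G_\sigma)\Big(1-\sum_{y\in G_\sigma}\sqrt{p_\sigma^\theta(y)p_\sigma^{\theta^*}(y)}\Big)\gtrsim\|\theta-\theta^*\|_{I_\sigma}^2.\tag{10}$$

**Proof of (a).** We use the standard likelihood argument [Zhang, 2006]. For fixed $\theta$, given the history before $s_{i,h+1}$ is drawn, the mean of $\exp\big(-\frac12(\ell_{i,h}(\theta)-\ell_{i,h}(\theta^*))\big)$ is $1-\mathsf h_{\sigma_{i,h}}(\theta)$. Therefore

$$\exp\Big(\sum_{i<k}\big[\mathsf h_{\sigma_{i,h}}(\theta)-\tfrac12(\ell_{i,h}(\theta)-\ell_{i,h}(\theta^*))\big]\Big)$$

is a supermartingale. Apply Ville's inequality on a $1/K$-net of $\Theta$ with at most $(3BK)^d$ points. Both $\ell_{i,h}$ and $\mathsf h_\sigma$ are 2-Lipschitz. Thus, with probability at least $1-e^{-L}$, for all $k$ and all $\theta\in\Theta$,

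$$\sum_{i<k}\mathsf h_{\sigma_{i,h}}(\theta)\le\tfrac12\sum_{i<k}\big(\ell_{i,h}(\theta)-\ell_{i,h}(\theta^*)\big)+O(dL).$$

By Lemma 1, $\theta^*$ satisfies (2). Hence the sum on the right is nonpositive at $\hat\theta_{k,h}$. Also, $\Delta=\hat\theta_{k,h}-\theta^*$ satisfies $\operatorname{osc}_{G_\sigma}\phi_x^\top\Delta\le4$ on every core found so far.

Now (10) and $\|\Delta\|_2\le2B$ give $\|\Delta\|_{\Lambda_{k,h}}^2\lesssim dL$. It follows that $\|\Delta\|_{I_\sigma}^2\lesssim dL\operatorname{tr}(I_\sigma\Lambda_{k,h}^{-1})$. The oscillation bound also gives $\|\Delta\|_{I_\sigma}^2\le4$. Thus $\|\Delta\|_{I_\sigma}^2\lesssim dL\,w_k(\sigma)$, and (9) proves the claim.

**Proof of (b): sample supply.** Let $n_x$ be the number of exploration visits to $x$. Let $\lambda_x$ be the sum over $k\le n$ of the probability that $\pi_k$ visits $x$. Iterating the Bernoulli moment bound gives $\mathbb E\exp(n_x-(e-1)\lambda_x)\le1$. So $n_x\le2\lambda_x+L$ with probability at least $1-e^{-L}$. If $n_x\ge T$, this implies $\lambda_x\ge0.495n_x$.

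Given the exploration phase, the replay episodes are independent. By Lemma 10, they contain at least $10\lambda_x-L$ visits to $x$, and at least $10\lambda_xP_x(y)-L$ transitions from $x$ to $y$. The first number exceeds $n_x$ when $n_x\ge T$.

If $y$ belongs to some core of $x$, then $n_xP_x(y)\ge T/2$, so the second number exceeds $4n_xP_x(y)$. By Lemma 1, the number of gaps needed for $(x,y)$ is at most $2P_x(y)\sum_\sigma n_\sigma\le4n_xP_x(y)$, where the sum is over the snapshots of $x$.

**Proof of (b): estimation error.** Define (4) from the infinite replay streams and their clocks. This agrees with the computed estimator whenever the samples suffice.

Condition on the exploration phase, which fixes the design and the block sizes. By the marking theorem for Poisson processes, the noise variables in (3) are i.i.d. Since $\sum_{y\in G_\sigma}N_\sigma(y)\tilde\phi_\sigma(y)=0$, the intercepts cancel, and

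$$\check\theta_h-\theta^*=\bar\Lambda_h^{-1}\Big(\sum_{\sigma,y,i}\tilde\phi_\sigma(y)\eta_{\sigma,y,i}-B^{-2}\theta^*\Big).$$

Take the inner product with a fixed vector $v$. The ridge term is at most $\|v\|_{\bar\Lambda_h^{-1}}$ in absolute value. The coefficients of the noise variables have Euclidean norm at most $\|v\|_{\bar\Lambda_h^{-1}}$.

For $|\lambda|\le1/2$, a centered Gumbel variable satisfies $\log\mathbb Ee^{\lambda\eta}=\sum_{j\ge2}\zeta(j)\lambda^j/j\le2\lambda^2$. A Chernoff bound therefore gives, with probability at least $1-2e^{-L}$,

$$|v^\top(\check\theta_h-\theta^*)|\le(2L+2)\|v\|_{\bar\Lambda_h^{-1}}\le3L\|v\|_{\bar\Lambda_h^{-1}}.$$

Apply this to every $v=\tilde\phi_\sigma(y)$ with $y\in G_\sigma$. Since $\bar\Lambda_h\succeq Tvv^\top$, we have $\|v\|_{\bar\Lambda_h^{-1}}\le T^{-1/2}$. The right side is then at most $0.3$, so (9) applies. Squaring and summing with weights $q_\sigma(y)$ gives

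$$\|\check\theta_h-\theta^*\|_{I_\sigma}^2\le9L^2\operatorname{tr}(I_\sigma\bar\Lambda_h^{-1}).$$

This trace is at most $1/T$. A snapshot with a nonempty core is active for at most $n_\sigma$ visits, so $\bar\Lambda_h\succeq\Lambda_{n,h}$. Hence the trace is at most $w_n(\sigma)$, and (9) proves the claim. ∎

### A.3 Proof of Lemma 3

Each function in (5) is independent of the samples used to evaluate it. Lemma 10 therefore applies to each of the at most $m^2$ confidence bounds.

Put $\Delta_{i,j}=P(g_{i-2j+1}-g_{i-j+1})\ge0$. Telescoping over the dyadic $j<i$ gives $Pg_i=Pg_1-\sum_j\Delta_{i,j}$. Hence

$$0\le t_i-Pg_i\le4\sqrt{L\,Pg_1/i}+4L/i+\sum_j4\sqrt{L\Delta_{i,j}/j}.$$

For fixed $j$, each one-step decrease of the sequence $(Pg_i)_i$ is counted in at most $j$ of the numbers $\Delta_{i,j}$. Thus $\sum_{i\le m}\Delta_{i,j}\le j\,Pg_1$, and Cauchy–Schwarz gives

$$\sum_{i\le m}\sqrt{\Delta_{i,j}/j}\le\sqrt{m\,Pg_1}.$$

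There are $O(L)$ values of $j$, so $\sum_{i\le m}(t_i-Pg_i)\lesssim L^2(\sqrt{m\,Pg_1}+1)$. Replacing $t_i$ by $t_{i-1}$ adds $t_0-t_m\le1$. ∎

## B Omitted Proofs for Section 5

We use two deterministic bounds. We have $\det(\Lambda+I_\sigma)\ge\det(\Lambda)(1+\operatorname{tr}(I_\sigma\Lambda^{-1}))$, $\operatorname{tr}I_\sigma\le1$, and $\min(1,t)\le2\log(1+t)$. Therefore

$$\sum_{k,h}w_k(\sigma_{k,h})\le2dH\log(1+KB^2)\lesssim dHL.\tag{11}$$

Each triple has $O(L)$ snapshots, and $\bar n_\sigma\epsilon_\sigma\le T\sqrt{2U_x}$. Evaluating (6) at the active snapshot gives

$$\sum_{k,h}b_k(x_{k,h})\lesssim L^3(dH/\gamma+H\Gamma).\tag{12}$$

### B.1 Proof of Lemma 4

Fix $x$, $\sigma$ and $z$. Set $g_j=0$ if the corresponding visit never occurs. Then $(g_1,\dots,g_j)$ is determined by the initial states, the other streams, and the first $n_\sigma+j-1$ entries of the stream of $x$. Thus Lemma 3 applies with $m=\min(\bar n_\sigma,K)$ and $Pg_1\le P_x(G_\sigma^c)$. Lemma 10 applies to $\underline m$, because $G_\sigma$ is determined by earlier entries.

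We get $1-\underline m\ge P_x(G_\sigma)$. Since $W_k$ is nonincreasing, we also get $8Ht_i\ge P_x(f\mathbf 1_{G_\sigma^c})$. Combining these with (1), Lemma 1 and Lemma 2(a) yields

$$0\le u_k(x,z)-P_xf\le8H\big(P_x(G_\sigma^c)-\underline m\big)+\big(8Ht_i-P_x(f\mathbf 1_{G_\sigma^c})\big)+2C_0\sqrt{2dL\,w_k(\sigma)\operatorname{Var}_xf}.$$

Sum the first two terms on the right over both flags and over all visits during which $\sigma$ is active. By Lemmas 10, 3 and 1, the result is

$$\lesssim HL^2\Big(\sqrt{\bar n_\sigma P_x(G_\sigma^c)}+1\Big)\lesssim HL^3\sqrt{U_x}.$$

Summing over snapshots and triples gives $O(L^4H\Gamma)$. Cauchy–Schwarz and (11) bound the sum of the third term. ∎

### B.2 Proof of Lemma 5

Define (8) from the infinite replay streams, as in Appendix A.2. Given the exploration phase, $f=\underline V'_{h+1}$ depends only on the streams and clocks of stages after $h$. Lemma 10 therefore applies to both confidence bounds in (8).

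If $n_\sigma=0$, the claim holds because $\epsilon_\sigma=1$. Otherwise, (1) and Lemma 2(b) show that $l(x)\le P_xf$ and

$$P_xf-l(x)\le8H\sqrt{LP_x(G_\sigma^c)/n_\sigma}+4HL/n_\sigma+2C_0L\sqrt{2w_n(\sigma)\operatorname{Var}_xf}.$$

Clipping preserves both inequalities, since $P_xf\in[0,H-h]$. By Lemma 1, the first two terms total at most $20H\epsilon_\sigma$. The last is at most $\gamma\operatorname{Var}_xf+2C_0^2L^2w_n(\sigma)/\gamma$. ∎

### B.3 Useful Lemmas

Let $\bar W=\mathbb E_{s\sim\nu}W_{n,1}(s,1)$. Let $c_{k,h}$ be the cost paid at stage $h$ of exploration episode $k$.

**Lemma 6 (Cost of exploration).** Given the earlier epochs,

$$n\,\mathbb E\bar W+\mathbb E\sum_{k,h}c_{k,h}\le\bar Z,$$

where $\bar Z$ is an absolute constant times $L^4(dH/\gamma+H\Gamma+d^2H^2)$.

*Proof.* Define

$$e_{k,h}=8b_k(x_{k,h})+\big(u_k(x_{k,h},z_{k,h+1})-P_{x_{k,h}}f_{k,h}\big)_+,\qquad Z=\mathbb E\sum_{k,h}e_{k,h}.$$

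Abbreviate $W_{k,h}(s_{k,h},z_{k,h})$ to $W_{k,h}$. By (7), on every sample path,

$$W_{k,h}+c_{k,h}\le e_{k,h}+P_{x_{k,h}}f_{k,h}.\tag{13}$$

Telescoping in expectation gives $\mathbb E\sum_kW_{k,1}+\mathbb E\sum_{k,h}c_{k,h}\le Z$. By monotonicity, $\mathbb EW_{k,1}\ge\mathbb E\bar W$. It remains to bound $Z$.

Telescoping the squares and using (13) gives

$$\mathbb E\sum_{k,h}\operatorname{Var}_{x_{k,h}}f_{k,h}\le\mathbb E\sum_{k,h}\big(W_{k,h}^2-(P_{x_{k,h}}f_{k,h})^2\big)\le16HZ.$$

Outside the good event, the positive parts in $e_{k,h}$ total at most $8H^2K$. They therefore contribute at most $8H$ to $Z$. By (12), Lemma 4 and Jensen's inequality,

$$Z\lesssim L^4(dH/\gamma+H\Gamma)+dHL\sqrt Z.$$

Solving for $Z$ proves the lemma. ∎

Let $\mathbb E^*$ denote expectation over a fresh trajectory $(x_h)_h$ of $\pi^*$ started from $\nu$. For a nonnegative function $g$ of triples, define

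$$\Psi(g)=\min_\tau\ \mathbb E^*\Big[\sum_{h<\tau}g(x_h)+H\,\mathbf 1\{\tau\le H\}\Big]\in[0,H].$$

The minimum is over stopping times $\tau\in[H+1]$ of the state sequence. We measure the error of a table by

$$\mathcal E(\underline Q)=\mathbb E_{s\sim\nu}\big(V_1^*(s)-\underline V_1(s)\big)_++\Psi(c)\in[0,2H].$$

**Lemma 7 (Coverage of the optimal policy).** On the good event, $8\Psi(b_n)\le\bar W+\Psi(c)$.

*Proof.* Both $b_k$ and $W_k$ are nonincreasing in $k$, so Lemma 4 gives $F_n(x,z')\ge8b_n(x)+P_xW_{n,h+1}(\cdot,z')$. Hence, whenever $W_{n,h}(s,z)<8H$, every choice $(a,z')$ satisfies

$$W_{n,h}(s,z)\ge8b_n(x)-c(x,z,z')+P_xW_{n,h+1}(\cdot,z').$$

Follow $\pi^*$, and drop the flag at a stopping time that attains $\Psi(c)$. The expected total cost is then $\Psi(c)$. Let $\tau$ be the first stage at which $W_{n,h}(s_h,z_h)=8H$, or $H+1$ if there is none. Summing the last display over $h<\tau$ gives

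$$\bar W\ge\mathbb E^*\Big[\sum_{h<\tau}8b_n(x_h)+8H\,\mathbf 1\{\tau\le H\}\Big]-\Psi(c)\ge8\Psi(b_n)-\Psi(c).\qquad∎$$

**Lemma 8 (Error of the next table).** On the good event, $\mathcal E(\underline Q')\le2\Psi(b_n)+8\gamma H^2$.

*Proof.* Let $c'$ be the gaps of $\underline Q'$. Put $D=V^*-\underline V'$ and $\xi(x)=P_x\underline V'_{h+1}-l(x)$. By Lemma 5, $0\le D\le H$ and $\xi\ge0$. For $x=(h,s,\pi_h^*(s))$, the Bellman equation gives

$$D_h(s)+c'(x)=\xi(x)+P_xD_{h+1}.\tag{14}$$

Thus $D_h(s)^2-(P_xD_{h+1})^2\le2H\xi(x)$, and so

$$\operatorname{Var}_xD_{h+1}\le P_xD_{h+1}^2-D_h(s)^2+2H\xi(x).$$

Insert $\operatorname{Var}_x\underline V'_{h+1}\le2\operatorname{Var}_xV^*_{h+1}+2\operatorname{Var}_xD_{h+1}$ into Lemma 5. Since $4\gamma H\le1/2$, rearranging gives

$$\xi(x)\le2b_n(x)+4\gamma\operatorname{Var}_xV^*_{h+1}+4\gamma\big(P_xD_{h+1}^2-D_h(s)^2\big).$$

Let $\tau$ attain $\Psi(b_n)$, and sum over $h<\tau$ under $\mathbb E^*$. By the law of total variance, the variances total at most $H^2$. The differences of squares telescope to at most $H^2$. Hence

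$$\mathbb E^*\sum_{h<\tau}\xi(x_h)\le2\,\mathbb E^*\sum_{h<\tau}b_n(x_h)+8\gamma H^2.$$

Use the same $\tau$ in $\Psi(c')$, and sum (14) over $h<\tau$. Since $D_\tau(s_\tau)\le H\,\mathbf 1\{\tau\le H\}$,

$$\mathcal E(\underline Q')\le\mathbb E^*\Big[\sum_{h<\tau}\xi(x_h)+2H\,\mathbf 1\{\tau\le H\}\Big]\le2\Psi(b_n)+8\gamma H^2.\qquad∎$$

### B.4 Proof of Theorem 1

The regret of each episode is nonnegative, so we may assume that the last epoch is completed. Let $\mathcal E_j$ be the error of the table entering the epoch of size $n=2^j\le K$.

**Bounding the table errors.** Lemmas 6–8, together with the failure probability of the good event, give

$$\mathbb E\mathcal E_{j+1}\le\frac14\mathbb E\mathcal E_j+\frac{\bar Z}{4\cdot2^j}+8\gamma H^2+\frac2K.$$

Thus $a_j=2^j\,\mathbb E\mathcal E_j$ satisfies $a_0\le2H$ and

$$a_{j+1}\le a_j/2+\bar Z/2+16\gamma H^2K+4.$$

It follows that $a_j\lesssim\bar Z+\gamma H^2K$ in every epoch.

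**Bounding the regret of an epoch.** If the incoming table is valid, then for all $z'\le z$,

$$z\underline V_h(s)-c(x,z,z')\le z'\underline Q(x)\le r(x)+z'P_x\underline V_{h+1}.$$

Telescoping shows that any policy has expected return at least $\mathbb E_{s\sim\nu}\underline V_1(s)$ minus its expected total cost. Its expected regret is therefore at most $\mathcal E_j$ plus that cost.

Each exploration policy is run 21 times. The initial table is valid, and each later one is invalid with probability at most $1/(HK)$. By Lemma 6, the epoch has expected regret at most $21(a_j+\bar Z+1)$.

There are $O(L)$ epochs, so $\mathbb E\operatorname{Reg}(K)\lesssim L(\bar Z+\gamma H^2K)$. Finally, $\gamma H^2K\le\sqrt{dH^3K}$ and $dH/\gamma\le\sqrt{dH^3K}+8dH^2$. ∎

## C Omitted Proofs for Section 6

### C.1 Useful Lemma

Both constructions use waiting actions, as in Domingues et al. [2021]. There are $S_0$ *context* states, and $\nu$ is uniform on them. All other states are absorbing and are labelled good or bad. Let $H_0=\lfloor H/2\rfloor$ and $1\le A_0\le A-1$.

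In a context at stage $h\le H_0$, each of the first $A_0$ actions leads to an absorbing state. All other actions, and all actions after stage $H_0$, stay in the context. The reward is one in good states at stages $h>H_0$, and zero otherwise.

Each context is thus a bandit with $J=A_0H_0\ge2$ arms $(h,a)$, and reaching a good state pays at least $H/2$. An *ordinary* arm reaches a good state with probability $1/2$. Each context has one *special* arm, chosen uniformly and independently, which does so with probability $1/2+\varepsilon$. Given the special arms, the transition laws of the arms may be random. They are independent, each with a prior that depends only on the arm and on whether it is special.

**Lemma 9.** Let $1\le n\le K/S_0$ be an integer, and put $t=\lfloor4n/(3J)\rfloor$. Suppose that making an arm special changes the prior-averaged law of its first $t$ successors by at most $1/8$ in total variation. Then every learner has Bayesian regret at least $S_0Hn\varepsilon/96$.

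*Proof.* Fix a context. The median of a binomial variable is at least the integer part of its mean, so this context occurs at least $n$ times with probability at least $1/2$. Condition on such a sequence of initial states. Let $N_i$ count the pulls of arm $i$ in the first $n$ episodes of this context.

Let $\Pr_0$ be the law when the context has no special arm, and let $\Pr_i$ be the law when arm $i$ is special. Then

$$\frac1J\sum_i{\Pr}_0(N_i>t)\le\frac n{J(t+1)}\le\frac34.$$

The event $\{N_i>t\}$ depends on the stream of arm $i$ only through its first $t$ entries. Hence $\frac1J\sum_i\Pr_i(N_i\le t)\ge1/8$.

When $N_i\le t$, at least $n-t\ge n/3$ episodes miss the special arm, each with a gap of at least $\varepsilon H/2$. Summing over the contexts proves the lemma. ∎

### C.2 Proof of Theorem 2

**Proof of (a).** Take $\phi\equiv0$ and

$$S_0=\min\{\lfloor S/2\rfloor,K\},\qquad A_0=A-1,\qquad U_0=2\lfloor\min(U,S/4)/2\rfloor.$$

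Then $U_0\ge\max(2,U/8)$. Use the $2U_0\le S/2$ absorbing states $[U_0]\times\{\text{good},\text{bad}\}$; any remaining states are never visited.

The reachable set of an arm contains exactly one of the two states for each index in $[U_0]$. Its good indices form a uniformly random subset, of size $U_0/2$ for an ordinary arm and $U_0/2+\Delta$ for a special one. With $t$ as in Lemma 9, choose

$$n=\min\Big\{\Big\lfloor\frac K{S_0}\Big\rfloor,\Big\lceil\frac{JU_0}{1000}\Big\rceil\Big\},\qquad\Delta=\Big\lceil\frac{U_0}{50\sqrt{t+1}}\Big\rceil\le\frac{U_0}2,\qquad\varepsilon=\frac\Delta{U_0}.$$

We check the hypothesis of Lemma 9, which is trivial for $t=0$. If $t\ge1$, then $n\ge2$, so $n\le JU_0/500$ and $t\le U_0/375$. The quantity rounded up in $\Delta$ then exceeds one, so $\varepsilon\le1/(25\sqrt{t+1})$.

Each successor has a uniform index, and a repeated index gives no new information. Suppose that $j<t$ distinct indices have been seen, and that $g$ of them are good. For an ordinary arm, a new index is good with probability

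$$\frac{U_0/2-g}{U_0-j}\in[0.49,0.51].$$

For a special arm, this probability is larger by $\Delta/(U_0-j)\le1.01\varepsilon$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence over $t$ successors is at most $5t\varepsilon^2\le1/125$. Pinsker's inequality gives the hypothesis.

Now $n\varepsilon\gtrsim\min\{n,\sqrt{nJ}\}$ and $n\gtrsim\min\{K/S_0,JU_0\}$. Lemma 9 gives regret

$$\gtrsim H\min\big\{K,\ \sqrt{KS_0J},\ S_0J\sqrt{U_0}\big\}.$$

If $S_0=K$, this is $HK$. Otherwise $S_0J\asymp SAH$. The claim follows in both cases.

**Proof of (b).** Take $S_0=\min\{d,\lfloor S/2\rfloor\}$ and $A_0=\min\{A-1,\lfloor d/S_0\rfloor\}$. Since $d\le SA$, we have $d\lesssim S_0A_0\le d$.

Every arm has the same known reachable set, consisting of one good and one bad state. For each context $s$ and action $a\le A_0$, let $\phi(\text{good}\mid s,a)$ be a separate coordinate vector $e_{s,a}$. All other features are zero.

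Put $n=\lfloor K/S_0\rfloor$ and $\alpha=1/(50\sqrt{t+1})$. Coordinate $(s,a)$ of $\theta_h^*$ equals $\alpha$ if $(h,a)$ is special in context $s$, and is zero otherwise. Since $K\ge d^2H\ge S_0^2J$, we have $n\ge S_0J$ and $t\ge S_0$. Hence $\|\theta_h^*\|_2^2\le S_0\alpha^2\le1$.

The gap $\varepsilon=(1+e^{-\alpha})^{-1}-1/2$ lies in $[\alpha/5,\alpha/4]$. The divergence over $t$ successors is at most $4t\varepsilon^2\le10^{-4}$. Lemma 9 gives regret $\gtrsim S_0H\sqrt{nJ}\gtrsim\sqrt{dH^3K}$. ∎

### C.3 Proof of Corollary 1

For the upper bound, note that $d^2H^2\le H^2SA\sqrt U$. Run whichever of Core-MNL and the algorithm of Lemma 12, with $\delta=1/(2K)$, has the smaller guarantee.

For the lower bound, note that $d^2\le SA\sqrt U$ implies $d\le SA$. If $K\ge d^2H$, take the larger of the two bounds in Theorem 2. If $K<d^2H$, then $\sqrt{dH^3K}\le d^2H^2\le H^2SA\sqrt U$, so Theorem 2(a) suffices. ∎

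## D Supporting Lemmas

**Lemma 10.** Let $\bar g$ be the average of $j$ independent $[0,1]$-valued variables, and let $\mu=\mathbb E\bar g$. With probability at least $1-2e^{-L}$, we have $|\sqrt{\bar g}-\sqrt\mu|\le\sqrt{L/j}$. On this event, $j\mu\le2j\bar g+2L$, and

$$0\le\mu-\operatorname{lcb}\le4\sqrt{L\mu/j},\qquad0\le\operatorname{ucb}-\mu\le4\sqrt{L\mu/j}+4L/j.$$

*Proof.* Hoeffding [1963, Theorem 1] bounds the probability that $\bar g$ lies beyond a point $a$, on either side of $\mu$, by $\exp(-j\,\mathrm{kl}(a\|\mu))$. Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(a\|\mu)\ge(\sqrt a-\sqrt\mu)^2$. This proves the first claim. The others follow by squaring. ∎

**Lemma 11.** Let $p$ be a distribution on a finite set $G$, let $\operatorname{osc}_Gf\le4$, and let $p'\propto pe^f$. Then

$$\chi^2(p'\|p)\asymp1-\sum_y\sqrt{p(y)p'(y)}\asymp\operatorname{Var}_pf.$$

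*Proof.* Shift $f$ so that $p'(y)=p(y)e^{f(y)}$, which forces $|f|\le4$. The first two quantities equal $\mathbb E_p(e^f-1)^2$ and $\frac12\mathbb E_p(e^{f/2}-1)^2$. Both are $\asymp\mathbb E_pf^2\ge\operatorname{Var}_pf$. Conversely, $\chi^2(p'\|p)=\operatorname{Var}_pe^f\le e^8\operatorname{Var}_pf$. ∎

**Lemma 12** (Zhang et al. [2024, Theorem 1]). Consider inhomogeneous tabular MDPs with i.i.d. initial states and nonnegative rewards totalling at most $H$ per episode. For every $K\ge1$ and $\delta\in(0,1)$, there is an algorithm that satisfies, with probability at least $1-\delta$,

$$\operatorname{Reg}(K)\lesssim\min\Big\{\sqrt{SAH^3K\log^5(SAHK/\delta)},\ HK\Big\}.$$
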